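# Stopping times and restarts in panel models with overspecified number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting more groups than a panel contains is known to preserve the consistency of the grouped M-estimator. We ask what a spare group does to the iterative algorithm that is used to compute this estimator. We consider linear fixed effects models with $N$ individuals, two group-specific slopes and normal errors. With the right number of groups, one iteration from a good start suffices. With spare groups, the number of iterations divided by $\sqrt N$ converges in distribution to an explicit functional of a stationary Gaussian process. For one spare group, the limit depends only on the share of the group that is split. It also gives the limit law of the running time of Lloyd's two-means algorithm on standard normal points in the plane. We further show that, with probability approaching one, the algorithm does not stop at the estimator, and that $N^{1-\epsilon}$ random restarts near the true slopes do not find it either. A one-dimensional search over rotations attains almost the best fit that such restarts can deliver.

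**Keywords:** Linear panel, Group structure, Overspecification, K-means algorithm, Running time, Integrated Brownian motion

**JEL classification:** C13, C23, C38, C63

## 1. Introduction

Latent groups offer a compromise between pooling all individuals of a panel and estimating each of them separately; see Lin and Ng (2012), Bonhomme and Manresa (2015) and Su et al. (2016). The true number of groups $G^0$ is rarely known. Liu et al. (2018) show that, for any fixed $G\ge G^0$, their M-estimator is uniformly consistent and may split true groups but does not mix them. They conclude that a generous choice of $G$ is safe.

These guarantees concern the exact optimizer of the criterion. In practice one alternates between classifying the individuals and re-estimating the slopes until nothing changes, often from many starting values. This paper asks how long that algorithm runs when $G>G^0$, and whether its output is the estimator.

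The algorithm is a version of Lloyd's k-means method, whose running time has been studied extensively. It is superpolynomial in the worst case (Arthur and Vassilvitskii, 2006), and exponential even in the plane (Vattani, 2011). Arthur et al. (2011) bound it by a polynomial of high degree for randomly perturbed data. Lu and Zhou (2016) show that logarithmically many iterations give optimal classification when the number of clusters is correct. Lederman et al. (2026) study failures of the method in high dimension. Ben-David et al. (2007) relate the instability of k-means to multiple population optima. Closest in spirit are Dwivedi et al. (2020) and Wu and Zhou (2021), in which EM for overspecified or poorly separated normal mixtures reaches its statistical accuracy in about $\sqrt N$ steps. Their iteration is smooth, never stops exactly, and is slowed by a singular information matrix. We know of no earlier limit law for a k-means stopping time of polynomial order.

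Our results come from a symmetry. A spare group splits a true group according to the estimation errors of its members. The criterion measures these errors in the metric of their own information matrix, in which they are spherical whatever the covariance of the regressors. All directions of the split are therefore equally good in the limit, and sampling noise slowly turns the split. We obtain three results for linear models with two slopes.

First, we derive the limit distribution of the number of iterations. That the turning takes at least order $\sqrt N$ steps is the easy half. The main work is to show that the algorithm then stops without further delay, although its steps become too small for a first-order approximation.

Second, we show that the output is not the estimator. Given the data, a random start reaches the estimator with probability $O_P(N^{-1+\epsilon})$. The proof rests on the persistence exponent $1/4$ of integrated Brownian motion.

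Finally, we show that searching directly over the direction of the split removes most of the difficulty.

Section 2 describes the model and the algorithm, and Section 3 states the theorems. Section 4 applies them to one or two spare groups, and Section 5 concludes. Proofs are in the appendix.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_q$ the $L^q$ norm. $R_\theta$ is the rotation of the plane by $\theta$, and $J=R_{\pi/2}$. A $2\times2$ matrix acts on a tuple of points by acting on each point. Constants $C$ may change from line to line. Limits are taken as $(N,T)\to\infty$, and "w.p.a.1" means with probability approaching one.

## 2. Panel Data Model with Spare Groups

For $i\le N$ and $t\le T$, let
$$Y_{it}=X_{it}'\beta^0_{g_i^0}+\alpha_i+U_{it},\qquad X_{it}\in\mathbb R^2,$$
where $g_i^0\in\{1,\dots,G^0\}$ and group $g$ has $N_g$ members. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the regressors. Tildes denote deviations from individual means. The estimator minimizes, over $\underline\beta=(\beta_1,\dots,\beta_G)$,
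$$SSR(\underline\beta)=\sum_{i=1}^N\min_{j\le G}SSR_i(\beta_j),\qquad SSR_i(\beta)=\sum_{t=1}^T(\tilde Y_{it}-\tilde X_{it}'\beta)^2. \tag{2.1}$$
The algorithm is as follows.

(a) Choose initial slopes $\underline\beta^{(0)}$.

(b) Give individual $i$ the smallest label $j$ that minimizes $SSR_i(\beta_j^{(s)})$. Let $\beta_j^{(s+1)}$ be the pooled within estimator of the individuals with label $j$.

(c) Stop at $\tau=\min\{s:\underline\beta^{(s+1)}=\underline\beta^{(s)}\}$.

This is the algorithm of Liu et al. (2018, Section 2) for their Example 1, with demeaned regressors and unrestricted parameters.

Put $\widehat\Sigma_i=T^{-1}\sum_t\tilde X_{it}\tilde X_{it}'$, $\Sigma=E\widehat\Sigma_i$ and $A_i=\Sigma^{-1/2}\widehat\Sigma_i\Sigma^{-1/2}$. The *local coordinate* of a slope $\beta$ relative to group $g$ is $x=\sqrt T\,\Sigma^{1/2}(\beta-\beta_g^0)/\sigma$. For a member $i$ of that group,
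$$\frac{SSR_i(\beta_g^0)-SSR_i(\beta)}{2\sigma^2}=\ell_i(x):=x'A_i^{1/2}z_i-\tfrac12x'A_ix, \tag{2.2}$$
where the $z_i$ are i.i.d. $N(0,I_2)$ and independent of the $A_i$.

A *configuration* is a tuple $b=(b_1,\dots,b_k)$ of distinct points of the plane. For $z\sim N(0,I_2)$ with density $\varphi$, let $P_j(b)$ be the probability that $b_j$ is the point nearest to $z$. Define
$$F(b)=E\max_j\,(b_j'z-|b_j|^2/2),\qquad D(b)=\operatorname{diag}(P_j(b)I_2),\qquad M(b)=b+D(b)^{-1}\nabla F(b).$$
The map $M$ moves each point to the normal centroid of its Voronoi cell, and is the limit of step (b). Differentiating integrals over these cells as in Pollard (1982a), we have $P_j\in C^1$, $F\in C^2$ and
$$v'\nabla^2F(b)v=-\sum_jP_j|v_j|^2+\sum_{j<l}\frac1{|b_j-b_l|}\int_{\mathcal F_{jl}(b)}\{v_j'(z-b_j)-v_l'(z-b_l)\}^2\varphi, \tag{2.3}$$
where $\mathcal F_{jl}(b)$ is the edge between cells $j$ and $l$.

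Since $F$ is rotation invariant, its Hessian at a critical point $c$ annihilates $Jc$. We call a critical point $c$ with $k\ge2$ *regular* if no three of its points are collinear and $\nabla^2F(c)$ is negative semidefinite with kernel spanned by $Jc$. Its *basin* is the set of $b$ for which $M^s(b)$ converges to a rotation of $c$. Section 4 verifies regularity for $k=2$ and $k=3$.

## 3. Asymptotic theory

### 3.1. Separation of the True Groups

**Assumption A1.** *(a) The $\widehat\Sigma_i$ are i.i.d., and the eigenvalues of $\Sigma$ are bounded away from zero and infinity.*

*(b) $G$, $G^0$ and the distinct true slopes are fixed, $N_g/N\to\pi_g>0$, and $\log N=o(T)$.*

*(c) $A_1\xrightarrow{P}I$ and $NP(\|A_1-I\|>1/2)\to0$.*

**Assumption A2.** *The $G$ labels are divided into $G^0$ fixed sets of sizes $k_g\ge1$. In the local coordinates of group $g$, the $g$th set of initial slopes forms a configuration $b^{(0)}_g$ that lies w.p.a.1 in a fixed compact set $\mathcal K_g$. If $k_g\ge2$, then $\mathcal K_g$ is contained in the basin of a regular configuration.*

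**Assumption A3.** *Either (i) $R_\theta A_1R_\theta'$ has the same law as $A_1$ for every $\theta$, or (ii) $\sqrt N\,E\|A_1-I\|^2\to0$ and all $k_g\le2$.*

**Remark 1.** Assumption A2 favors the algorithm. Every true group receives a starting value within $O(T^{-1/2})$, the accuracy of an individual estimate. The conditions on the $A_i$ hold in the following designs.

- The regressors are an individual effect plus i.i.d. normal vectors with any nonsingular covariance. Then $A_i$ is a normalized Wishart matrix, and A3(i) holds. This includes DGP 1 of Liu et al. (2018).
- The same holds with any nondegenerate law with eight moments in place of the normal, provided $N=o(T^2)$ and all $k_g\le2$. Then $E\|A_1-I\|^4=O(T^{-2})$, and A3(ii) holds.
- The regressors are nonrandom and common to all individuals. Then $A_i=I$, and within a group the algorithm is Lloyd's method applied to the points $z_i$.

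**Lemma 1.** *Under Assumptions A1–A3, w.p.a.1 and simultaneously for all starts in $\prod_g\mathcal K_g$, every iteration gives every member of group $g$ a label from the $g$th set. In particular, if $G=G^0$, then $\tau\le1$ and the output is the oracle estimator.*

### 3.2. Number of Iterations

For a regular $c$, let $\mu=\sum_jP_j(c)|c_j|^2$. Put $\phi(z)=z'Jc_j/\mu$ when $c_j$ is the point nearest to $z$. Let $B$ be the continuous, centered, stationary Gaussian process with
$$E\,B(0)B(\theta)=E\,\phi(z)\phi(R_{-\theta}z).$$
Let $\zeta$ be the first zero of $B$ to the right of $0$ if $B(0)>0$, and the first zero to the left if $B(0)<0$. Define
$$\Lambda=\int_0^\zeta\frac{d\theta}{B(\theta)}. \tag{3.1}$$

**Theorem 1.** *Suppose $G>G^0$ and Assumptions A1–A3 hold. For each $g$ with $k_g\ge2$, suppose $b_g^{(0)}$ converges in probability to a nonrandom $b_g^\circ$, and put $c^g=\lim_sM^s(b_g^\circ)$. Let $(\zeta_g,\Lambda_g)$ be independent and defined as above from $c^g$. Then $0<\Lambda_g<\infty$ almost surely, and*
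$$\frac\tau{\sqrt N}\xrightarrow{D}\max_{g:\,k_g\ge2}\sqrt{\pi_g}\,\Lambda_g .$$
*Jointly, the final configuration of each split group $g$ converges in distribution to $R_{\zeta_g}c^g$.*

**Remark 2.** After a short transient, each iteration turns the split of group $g$ by about $B(\theta)/\sqrt{N_g}$, where $\theta$ is its current angle. The integral (3.1) would diverge if $B$ were differentiable at $\zeta$. It is finite because $B$ is locally like a Brownian motion, a roughness created by individuals switching labels.

### 3.3. Number of Restarts

**Theorem 2.** *Suppose $G>G^0$ and Assumptions A1–A3 hold.*

*(a) Under the conditions of Theorem 1, w.p.a.1 the output does not minimize (2.1).*

*(b) Let the start be drawn, independently of the data, from a fixed law on $\prod_g\mathcal K_g$ under which $b_g^{(0)}$ has a bounded density for some $g$ with $k_g\ge2$. Let $p_N$ be the conditional probability, given the data, that the output minimizes (2.1). Then, for every $\epsilon>0$,*
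$$p_N=O_P(N^{-1+\epsilon}).$$
*Consequently, for every $\epsilon>0$, w.p.a.1 none of $N^{1-\epsilon}$ such starts leads to the estimator.*

**Remark 3.** Along the circle of rotations, the criterion behaves like an integrated Brownian motion. A point that attracts the algorithm from a distance ends a long monotone ascent. The highest point is not of this kind. The proof shows that the ascent to it is interrupted on both sides within an angle $N^{-1+\epsilon}$.

### 3.4. A Rotation Step

The symmetry also suggests a remedy. Stop the algorithm after $3\lceil\log^2N\rceil$ iterations. Slopes that share a true group are then $O(T^{-1/2})$ apart, while other pairs remain separated, so the sets in Assumption A2 can be read off. For each set with $k_g\ge2$, let $\bar\beta$ be the pooled estimator and $\bar\Sigma$ the average of $\widehat\Sigma_i$ over its individuals. Replace its slopes by
$$\bar\beta+\bar\Sigma^{-1/2}R_t\bar\Sigma^{1/2}(\beta_j-\bar\beta),$$
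where $t$ minimizes the sum of squares of these individuals, each using the best of the rotated slopes. This objective is a piecewise trigonometric polynomial of degree two with $O(N)$ pieces, so the search requires only sorting the breakpoints. Call the result $\underline\beta^{\rm rot}$.

**Theorem 3.** *Under Assumptions A1–A3, for every $\epsilon>0$, w.p.a.1*
$$SSR(\underline\beta^{\rm rot})\le SSR(\underline\beta)+N^\epsilon$$
*for every output $\underline\beta$ of the algorithm from every start in $\prod_g\mathcal K_g$.*

## 4. Application to One or Two Spare Groups

The simulations of Liu et al. (2018) use up to two spare groups, which corresponds to $k_g\le3$.

**Lemma 2.** *The pair $\pm\sqrt{2/\pi}\,e$ with $|e|=1$ is regular, and its basin contains every pair of distinct points. The equilateral triangle centered at the origin with circumradius $\sqrt{27/(8\pi)}$ is regular.*

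**Corollary 1.** *Let $G=G^0+1$, and let $g$ be the group with two starting values. Under the conditions of Theorem 1, $\tau/\sqrt{N_g}\xrightarrow{D}\Lambda$, where $B$ has covariance*
$$E\,B(0)B(\theta)=(\pi/2-|\theta|)\cos\theta-\sin|\theta|,\qquad|\theta|\le\pi .$$
*The same law holds for Lloyd's method on $N_g$ standard normal points in the plane, started from any two fixed distinct centers.*

**Remark 4.** Liu et al. (2018) recommend starting from the k-means centers of the individual estimates. Suppose that this preliminary problem is solved exactly with $G=G^0+1$, that the largest $\pi_g$ is unique, and that $\Sigma$ tends to a matrix $\Sigma_\infty$ with distinct eigenvalues. Then this start satisfies the conditions of Theorem 1.

To see this, note that the individual estimates are uniformly consistent, so the preliminary clusters do not mix groups. In each group, the empirical law of the rescaled errors converges, with its second moments, to $N(0,\sigma^2\Sigma_\infty^{-1})$. Optimal costs and centers are continuous under such convergence (Pollard, 1982b). Hence the largest group is split, and its two centers converge to the unique optimal pair on the first principal axis (Tarpey et al., 1995). The fast convergence reported by Liu et al. (2018) is consistent with our results, since their groups have at most 80 members.

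## 5. Conclusion

A spare group leaves the true groups separated, but it changes the computation. The algorithm runs for a random multiple of $\sqrt N$ iterations, and almost $N$ restarts are not enough to reach the estimator. The subgroups it reports depend on the starting direction and on sampling noise.

Our proofs use normal errors, starts near the true slopes, and the fact that the rotations of the plane form a circle. They do not cover three or more slopes or nonlinear models. Regularity is an assumption when a group is split into four or more parts. We also do not claim that $N^{1+\epsilon}$ restarts suffice.

## APPENDIX

### A.1. Proofs of main theorems

By Assumption A1(c), we may condition on the event that $\|A_i-I\|\le1/2$ for all $i$. This preserves independence and A3(i). Under A3(ii), it leaves $\|EA_1-I\|+E\|A_1-I\|^2=o(N^{-1/2})$.

Fix a group with $k=k_g\ge2$ and write $n=N_g$. Let $c$ be its regular configuration, and let $\mathcal K$ be the union of all rotations of $\mathcal K_g$. A *path* is a sequence $b^{(s)}$ generated from a start in $\mathcal K$ by applying the algorithm to these $n$ individuals and $k$ slopes only. Its stopping time is $\tau_g$. With $j_i(b)$ the label of individual $i$, define
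$$\widehat F(b)=\frac1n\sum_i\max_j\ell_i(b_j),\qquad \widehat f_j(b)=\frac1n\sum_{i:\,j_i(b)=j}(A_i^{1/2}z_i-A_ib_j),\qquad \widehat D_j(b)=\frac1n\sum_{i:\,j_i(b)=j}A_i .$$
Stack the $\widehat f_j$ into $\widehat f$ and put $\widehat D=\operatorname{diag}(\widehat D_j)$. Along a smooth curve, $\widehat F$ is Lipschitz with derivative $\widehat f{}'\dot b$ almost everywhere. One iteration is $\widehat M(b)=b+\widehat D(b)^{-1}\widehat f(b)$. For fixed labels the criterion is quadratic, so
$$\widehat F(\widehat M(b))-\widehat F(b)\ge\tfrac12(\widehat M(b)-b)'\widehat D(b)(\widehat M(b)-b). \tag{A.1}$$

We have $E\widehat F(b)=EF(A_1^{1/2}b)$, $E\widehat f=\nabla E\widehat F$ and $E\widehat D_j(b)=E[P_j(A_1^{1/2}b)A_1]$. Set $(F_*,D_*)=(E\widehat F,E\widehat D)$ under A3(i), and $(F_*,D_*)=(F,D)$ under A3(ii). Let $M_*(b)=b+D_*^{-1}\nabla F_*$. Then $F_*$ is rotation invariant, $M_*$ commutes with rotations and satisfies the analogue of (A.1), and $M_*\to M$ in $C^1$ on compact sets. Moreover,
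$$E\widehat f-\nabla F_*\ \text{ and }\ E\widehat D-D_*\ \text{ are } o(n^{-1/2})\text{ in } C^1 \text{ on compact sets.} \tag{A.2}$$
Under A3(i) they vanish. Under A3(ii), $F$ and $P_j$ are smooth because $k=2$, and (A.2) follows from a second-order expansion in $A_1$.

Let $V$ be the orthogonal complement of $Jc$ in the inner product defined by $D(c)$, and use the corresponding norm on $V$. For small $r_0$, the tube
$$\mathcal N=\{R_\theta(c+v):\theta\in\mathbb R,\ v\in V,\ |v|\le r_0\}$$
has smooth coordinates $(\theta,v)$. Along a path we write $(\theta_s,v_s)$, with $\theta_s$ lifted to the real line, and $\theta_\infty$ for the final angle. Put
$$L=\lceil\log^2n\rceil,\qquad s_0=2L,\qquad u_s=\sqrt n(\theta_{s+1}-\theta_s),\qquad W(b)=\sqrt n\,(Jb)'\widehat f(b)/\mu .$$
We also write $W(\theta,v)$ for $W(R_\theta(c+v))$. Note that
$$\int_0^tW(R_xb)\,dx=\sqrt n\,\{\widehat F(R_tb)-\widehat F(b)\}/\mu. \tag{A.3}$$
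Finally, $X\prec Y$ means that, for every $\epsilon>0$, w.p.a.1 we have $|X|\le n^\epsilon Y$ simultaneously for all configurations, paths and times concerned.

**Proof of Lemma 1.** Paths stay bounded by Lemma A.2. If $k_g=1$, the iteration restricted to group $g$ moves at once to the oracle estimator. A slope belonging to another group has local coordinate $|x|\ge\sqrt T/C$. Since $\max_i|z_i|=o_P(\sqrt T)$, (2.2) gives $\ell_i(x)\le-T/C$ for such a slope, against $\ell_i\ge-C(1+|z_i|)$ for the slopes of the individual's own group. By induction, the full iteration coincides with the restricted ones. □

**Proof of Theorem 1.** By Lemma 1, $\tau=\max_g\tau_g$ w.p.a.1. The processes $W$ of different groups are independent, so it suffices to treat one group. Take $c=c^g$.

For fixed $s$, $b^{(s)}\xrightarrow{P}M^s(b_g^\circ)$. For large fixed $s$, Lemma A.2 gives $|\theta_{s_0}-\theta_s|\le C|v_s|+o_P(1)$. Letting $s\to\infty$ shows that $\theta_{s_0}\xrightarrow{P}0$.

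Let $v_*$ be as in Lemma A.2. Since $(Jb)'\nabla F_*(b)=0$, Lindeberg's theorem, (A.2) and Lemma A.1 show that $W(\cdot,v_*)$ converges weakly to $B$ in the uniform norm. By the almost sure representation theorem, we may take this convergence to hold in probability. Lemmas A.1–A.3 then give
$$\sup_{s\ge s_0}|u_s-B(\theta_s)|\xrightarrow{P}0. \tag{A.4}$$

By (A.3), $B$ integrates to zero over its period $2\pi$, so $\zeta$ is finite. Also $B(0)\ne0$ almost surely. Consider the event $B(0)>0$; the other case is symmetric. The minimum over a compact interval of a continuous Gaussian process with positive variance has no atoms (Ylvisaker, 1968). Applying this to $[0,q]$ for rational $q$ shows that $B$ takes negative values immediately to the right of $\zeta$.

Fix a small $\eta$ and put $\Lambda^\eta=\int_0^{(\zeta-\eta^2/2)_+}d\theta/B$. Suppose $\zeta>\eta^2/2$. By (A.4), the path reaches $\zeta-\eta^2/2$ after $\sqrt n(\Lambda^\eta+o_P(1))$ steps and does not stop before. It cannot return below that point, where $B>0$. Nor can it pass a point where $B<0$. It therefore remains in $[\zeta-\eta^2/2,\zeta+\eta^2/2]$. Lemma A.6 gives
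$$\Lambda^\eta-o_P(1)\le\tau_g/\sqrt n\le\Lambda^\eta+\eta^{1/3}+o_P(1)$$
outside an event of probability at most $C\eta+P(|\zeta|\le\eta^2/2)+o(1)$. Thus $\tau_g/\sqrt n$ is tight. Since $\Lambda^\eta\uparrow\Lambda$ as $\eta\downarrow0$, the lower bound forces $\Lambda<\infty$ almost surely. Letting $\eta\downarrow0$ gives $(\tau_g/\sqrt n,\theta_\infty)\xrightarrow{P}(\Lambda,\zeta)$ in this representation. □

**Proof of Theorem 2.** Call $b\in\mathcal N$ a *peak* if $\widehat f(b)=0$ and $\widehat F(R_tb)\le\widehat F(b)$ for all $t$. By Lemma 1, if the output minimizes (2.1), then the path of every split group ends at a peak. In part (a), $|\theta_\infty-\theta_{s_0}|\xrightarrow{D}|\zeta|>0$, so Lemma A.7(b) excludes this w.p.a.1.

For part (b), fix $\eta\in(0,1/2)$ and put $\varrho=n^{-1+\eta}$. By Lemma A.7, a successful path has $\theta_{s_0}$ in one of $n^\eta$ arcs of length $3\varrho$. Fix $b\in\mathcal K$. By Lemma A.8, the angles $t$ for which the path from $R_tb$ has $\theta_{s_0}$ in a given such arc form a set of diameter at most $6\varrho$. Hence the successful $t$ have measure at most $Cn^{-1+2\eta}$, uniformly in $b$. Lebesgue measure on $\mathcal K$ is rotation invariant, so Fubini's theorem and the bounded density give $p_N\le Cn^{-1+2\eta}$ w.p.a.1. The claim about restarts follows from a union bound. □

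**Proof of Theorem 3.** In local coordinates, the rotation step maps the current configuration $b$ to $R_tb+O_P(n^{-1/2})$, uniformly in $t$. By Lemma A.2, both $b$ and any final configuration $b^\dagger$ satisfy $|v-v_*|\prec n^{-1/2}$. So some $t$ brings the rotated configuration within distance $\prec n^{-1/2}$ of $b^\dagger$. On the segment between them, $|\widehat f|\prec n^{-1/2}$ by Lemma A.1, because $\nabla F_*(c+v_*)=0$. The two values of $\widehat F$ thus differ by $\prec1/n$. Multiply by $2\sigma^2n$ and sum over groups. □

**Proof of Lemma 2.** Write $c_j=\rho e_j$ with $|e_j|=1$. The stated radii make each $c_j$ the centroid of its cell, so $c$ is critical. Write $v_j=x_je_j+y_jJe_j$. It suffices to show that (2.3) is negative definite on $\{\sum_jy_j=0\}$.

For $k=2$, it equals $-|v|^2/2+\{(y_1+y_2)^2+\rho^2(x_1-x_2)^2\}/4\le-(1-2/\pi)|v|^2/2$.

For $k=3$, with $S$ the modulus of a standard normal variable and cyclic indices, it equals
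$$-\frac{|v|^2}3+\frac19\sum_jE\Big\{(x_j-x_{j+1})\Big(\frac S2-\rho\Big)+\frac{\sqrt3}2S(y_j+y_{j+1})\Big\}^2 .$$
Here $E(S/2-\rho)^2=\frac14-\frac{3\sqrt3}{2\pi}+\frac{27}{8\pi}<\frac12$, $\sum_j(x_j-x_{j+1})^2\le3|x|^2$ and $\sum_j(y_j+y_{j+1})^2=|y|^2$. By the Minkowski and Cauchy–Schwarz inequalities, the sum is at most $(3/2+3/4)|v|^2$. The form is therefore at most $-|v|^2/12$.

If a pair has bisector $\{e'z=t\}$, its image under $M$ has bisector $\{e'z=(m(t)-m(-t))/2\}$, where $m$ is the inverse Mills ratio. Since $0<m'<1$, the offsets tend to zero. □

**Proof of Corollary 1.** For $k=2$, $\phi(R_{-\theta}z)$ is the derivative in $\theta$ of $\sqrt{\pi/2}\,|z'R_\theta e|$. For $0\le\theta\le\pi$,
$$\tfrac\pi2E\,|z'e|\,|z'R_\theta e|=\sin\theta+(\pi/2-\theta)\cos\theta .$$
The covariance of $B$ is minus the second derivative of this function. The last claim is the case $G^0=1$, $A_i=I$. □

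### A.2. Proof of relevant lemmas

**Lemma A.1.** *Let $\xi=\sqrt n(\widehat f-\nabla F_*,\widehat D-D_*)$ and $\gamma<1/2$. On any compact set of configurations,*
$$|\xi(b)|\le K_n,\qquad|\xi(b)-\xi(\tilde b)|\le K_n(|b-\tilde b|+1/n)^\gamma,$$
*where every moment of $K_n$ is bounded in $n$. The same bounds hold for $W$. The number of individuals whose label is not constant on a ball of radius $1/n$ is $\prec1$.*

*Proof.* The difference $h_{jl}=\ell_i(b_j)-\ell_i(b_l)$ is affine in $z_i$, with bounded intercept and with gradient bounded away from zero. Integrating first along this gradient gives
$$E\big[(1+|z_i|)^q\,1\{|h_{jl}|\le\rho(1+|z_i|)\}\big]\le C_q\rho. \tag{A.5}$$
Also, $h_{jl}$ is $C(1+|z_i|)$-Lipschitz in $b$. For a ball of small radius $\rho$, let $\omega_i$ be the oscillation of the $i$th summand of $(\widehat f,\widehat D)$ plus the indicator that $j_i$ is not constant. Then $E\omega_i^q\le C_q\rho$ for all $q\ge1$.

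Rosenthal's inequality and (A.2) yield $\|\xi(b)\|_q\le C_q$. They also yield $\|\xi(b)-\xi(\tilde b)\|_q\le C_q\rho^{1/2}$ whenever $\rho\ge\max(|b-\tilde b|,1/n)$. Kolmogorov's chaining over dyadic nets, stopped at mesh $1/n$, proves the bounds on the finest net. For a ball of radius $2/n$, all moments of $\sum_i\omega_i$ are bounded. Its maximum over $O(n^{2k})$ balls has $L^q$ norm $O(n^{2k/q})$. Taking $q$ large gives the remaining claims. □

**Lemma A.2.** *For small $r_0$ there are $\lambda<1$ and nonrandom $v_*\to0$ with $\nabla F_*(c+v_*)=0$, such that on $\mathcal N$ the map $\widehat M$ has the form*
$$\theta\mapsto\theta+\Theta(v)+e_1,\qquad v\mapsto\Phi(v)+e_2. \tag{A.6}$$
*Here $\Theta$ is $C$-Lipschitz, $\Phi$ is $\lambda$-Lipschitz, $\Theta(v_*)=0$ and $\Phi(v_*)=v_*$. The error $e=(e_1,e_2)$ satisfies*
$$|e(b)|\prec n^{-1/2},\qquad|e(b)-e(\tilde b)|\prec(|b-\tilde b|/n)^{1/2}+1/n, \tag{A.7}$$
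*and so does $\widehat M-M_*$ on compact sets. W.p.a.1, all paths stay in a fixed compact set of configurations and lie in $\mathcal N$ from a fixed time $s_1$ on. Moreover, $|v_s-v_*|\prec n^{-1/2}$ and $u_s\prec1$ for $s\ge L$.*

*Proof.* Since $M_*$ commutes with rotations, it has the form (A.6) with $e=0$. This defines $\Theta$ and $\Phi$. The derivative $I+D^{-1}\nabla^2F$ of $M$ at $c$ is self-adjoint for the inner product $D(c)$. By (2.3) and regularity, its eigenvalues on $V$ lie in $[0,1)$. As $M_*\to M$ in $C^1$, the map $\Phi$ is a contraction of a small ball, with fixed point $v_*\to0$.

Now $M_*(c+v_*)$ is a rotation of $c+v_*$, so it has the same value of $F_*$. The analogue of (A.1) forces $M_*(c+v_*)=c+v_*$. This gives $\Theta(v_*)=0$ and $\nabla F_*(c+v_*)=0$.

By Taylor expansion, both $\widehat M-M_*$ and $e$ have the form $n^{-1/2}H(b)\xi(b)+O(|\xi|^2/n)$, with $H$ bounded and Lipschitz. Lemma A.1 gives (A.7). By compactness, some $M^{s_1}$ maps $\mathcal K$ into $\{|v|<r_0/2\}$. Since $\widehat M\to M$ uniformly on compact sets, w.p.a.1 all paths are in $\mathcal N$ at time $s_1$. The rest follows by iterating (A.6). □

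The next lemma shows that the angle nearly determines the other coordinates. Its proof is a cone argument from the theory of invariant manifolds (Fenichel, 1971).

**Lemma A.3.** *For $s,\bar s\ge s_0$,*
$$|v_s-v_{\bar s}|\prec(|\theta_s-\theta_{\bar s}|/n)^{1/2}+1/n. \tag{A.8}$$
*For every $\epsilon>0$, w.p.a.1, for all such $s,\bar s$ and all $x$ in the closed interval between $\theta_s$ and $\theta_{s+1}$,*
$$|W(x,v_{\bar s})-u_s|\le\epsilon|u_s|+n^\epsilon\{(|x-\theta_{\bar s}|/n)^{1/4}+n^{-1/2}\}. \tag{A.9}$$

*Proof.* For $0\le r\le L$, let $a_r$ and $d_r$ be the distances between the $\theta$ coordinates and between the $v$ coordinates at times $s-L+r$ and $\bar s-L+r$. By Lemma A.2,
$$d_{r+1}\le\lambda d_r+o_r,\qquad a_{r+1}\ge a_r-Cd_r-o_r,$$
where, for every $\eta\in(0,1]$,
$$o_r=n^\epsilon\{((a_r+d_r)/n)^{1/2}+1/n\}\le\eta(a_r+d_r)+2n^{2\epsilon-1}/\eta .$$
Put $\lambda_1=(1+\lambda)/2$ and $y_r=d_r-2\eta a_r/(1-\lambda_1)$. For all $\eta$ below a constant $\eta_0$, these inequalities give $y_{r+1}\le\lambda_1y_r+4n^{2\epsilon-1}/\eta$. Since $\lambda_1^L\le1/n$, we get $d_L\le C\eta a_L+Cn^{2\epsilon-1}/\eta$. The choice $\eta=\eta_0\min\{1,(na_L)^{-1/2}\}$ proves (A.8).

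Let $a=|u_s|/\sqrt n$. By (A.8), $b^{(s+1)}-b^{(s)}$ differs from $n^{-1/2}u_sJb^{(s)}$ by $\prec(a/n)^{1/2}+1/n$. Multiply by $\sqrt n(Jb^{(s)})'\widehat D(b^{(s)})/\mu$. This shows that $W(b^{(s)})$ differs from $(1+o_P(1))u_s$ by $\prec a^{1/2}+n^{-1/2}$. By Lemma A.1 and (A.8),
$$|W(x,v_{\bar s})-W(b^{(s)})|\prec a^{1/2}+(|x-\theta_{\bar s}|/n)^{1/4}+n^{-1/2}.$$
Finally, $n^{\epsilon/3}a^{1/2}\le\epsilon|u_s|/2+n^{2\epsilon/3-1/2}/(2\epsilon)$. □

**Lemma A.4.** *There is $w_0>0$ with the following property. Fix $\epsilon,a>0$. For each $b\in\mathcal N$ and large $n$, an extension of the probability space carries a two-sided Brownian motion $Z$, with variance rate in $[1/C,C]$, such that for $1/n\le w\le w_0$*
$$P\Big(\sup_{|t|\le w}|W(R_tb)-W(b)-Z(t)|>w^{0.9}+n^{-1/2+\epsilon}\Big)\le Cw^a. \tag{A.10}$$
*Moreover, for every $\rho>0$ and every measurable set $\mathcal E$ of functions,*
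$$P(|\widehat f(b)|\le\rho,\ Z\in\mathcal E)\le C(n\rho^2)^kP(Z\in\mathcal E)+Ce^{-n/C}. \tag{A.11}$$
*The constants do not depend on $b$.*

*Proof.* Write $W(R_tb)=n^{-1/2}\sum_i\phi_i(t)$, where $\mu\phi_i(t)$ is the derivative of $\max_j\ell_i(R_tb_j)$. Let $h_{jl}(t)=\ell_i(R_tb_j)-\ell_i(R_tb_l)$. This is a trigonometric polynomial of degree two, so an individual switches labels a bounded number of times. At a switch between $j$ and $l$, $\phi_i$ jumps by $|\dot h_{jl}|/\mu$. Between switches it is $C(1+|z_i|)$-Lipschitz.

*Step 1: switches.* Suppose that individual $i$ switches twice in $[-t,t]$, and consider two consecutive switches. If they involve the same pair of labels, then $h_{jl}$ has two zeros, so $|h_{jl}(0)|\le Ct^2(1+|z_i|)$. Otherwise they involve three labels. The corresponding points $A_i^{1/2}b_j$ are not collinear, so $z_i$ lies within $Ct$ of their circumcenter. With (A.5), this gives
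$$E[(1+|z_i|)^q\,1\{\text{two switches in }[-t,t]\}]\le C_qt^2. \tag{A.12}$$

By Rice's formula, the expected sum of squared jumps of $\phi_i$ over an interval is the integral of $\kappa(R_tb)$ over it, where
$$\kappa(b)=\mu^{-2}E\sum_{j<l}|A_1^{1/2}(b_j-b_l)|^{-1}\int_{\mathcal F_{jl}(A_1^{1/2}b)}|\dot h_{jl}(0)|^3\varphi .$$
The finite endpoints of the edges are circumcenters of noncollinear triples, so $\kappa$ is bounded and Lipschitz. For $A_1=I$, $\dot h_{jl}(0)=z'J(b_j-b_l)$ is not constant along the edge. Hence $\kappa\ge1/C$ for large $n$.

*Step 2: independent increments.* Let $t_i$ be the switching time in $[-w_0,w_0]$ nearest to zero, if there is one. Let $\chi_i$ be the jump of $\phi_i$ there, taken in the direction away from zero. Put $\chi_i(t)=\chi_i1\{t_i\text{ lies between }0\text{ and }t\}$. By (A.12),
$$E|\phi_i(t)-\phi_i(0)-\chi_i(t)|^q\le C_qt^2\quad(q\ge2),\qquad E\chi_i(t)^2=\kappa(b)|t|+O(t^2).$$
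Extend the sample to an infinite i.i.d. sequence, and let $\tilde n$ be an independent Poisson variable with mean $n$. Define
$$S(t)=n^{-1/2}\Big\{\sum_{i\le\tilde n}\chi_i(t)-nE\chi_1(t)\Big\}.$$
This process has independent increments, and its two sides are independent. Replacing $\tilde n$ by $n$ changes it in $L^q$ by at most $C_q(|t|+n^{-1/4}|t|^{1/2}+n^{-1/2+1/q})$. Rosenthal's inequality and (A.2) therefore give
$$\|W(R_tb)-W(b)-S(t)\|_q\le C_q(|t|+n^{-1/2+1/q}). \tag{A.13}$$

*Step 3: coupling.* We use the following theorem of Sakhanenko (see Sakhanenko, 2006). For $q>2$, independent centered variables $\xi_l$ can be coupled with independent centered normal variables $\xi_l^*$ of the same variances so that
$$E\max_m\Big|\sum_{l\le m}(\xi_l-\xi_l^*)\Big|^q\le C_q\sum_lE|\xi_l|^q .$$
Apply it, on each side separately, to the increments of $S$ over intervals of length $1/n$. By (A.5), their $L^q$ norms are $O(n^{-1/2})$. Changing the Brownian clock from $E\chi_1(t)^2$ to $\kappa(b)|t|$ costs $O(|t|)$ in $L^q$. We obtain (A.13) with $Z$ in place of $S$, where $Z$ is built from $S$ and independent randomness.

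Now take $q$ large and apply Markov's inequality on a grid of mesh $w^2$. Between grid points, use Lemma A.1 and the Hölder continuity of $Z$. This proves (A.10).

*Step 4: the score.* Given $A_i$, the vector $A_i^{1/2}z_i-A_ib_j$ has a density bounded below on a small fixed square centered at zero. If it lies in this square and $w_0$ is small, then $i$ keeps label $j$ for $|t|\le w_0$. Using extra randomization, give each individual the mark $j$ with a fixed positive probability, in such a way that the vector is uniform on the square given that mark.

Marked individuals do not affect $S$. Condition on $Z$, the marks and the unmarked individuals. Except with probability $Ce^{-n/C}$, the $2k$ coordinates of $n\widehat f(b)$ are then shifted independent sums of at least $n/C$ uniform variables. Each has density at most $Cn^{-1/2}$, which proves (A.11). □

**Lemma A.5.** *Let $\delta\ge n^{-0.35}$ be smaller than a fixed constant, and put $Q=\lceil\log^2\delta\rceil$. With probability at least $1-C\delta$, the following holds for every $b\in\mathcal N$. If $0=t_0<\dots<t_Q\le\delta^{1.4}$ have gaps of at least $\delta^2$ and all $|W(R_{t_r}b)|\le3\delta$, then on $[0,t_Q]$ the function $W(R_tb)$ takes a value above $\delta$ and a value below $-\delta$.*

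*Proof.* Take a $\delta^3$-net of $\mathcal N$ with $O(\delta^{-6k})$ points. Use Lemma A.1 with $\gamma=0.49$, and use (A.10) at every net point with $w=\delta^{1.4}$ and $\epsilon=0.1$. Outside an event of probability $C\delta$, both errors are at most $\delta$. The Brownian motion of the net point nearest to $b$ then satisfies $|Z(t)-W(R_tb)|\le6\delta$ on $[0,w]$.

Let $\sigma_0=0$, and let $\sigma_{r+1}$ be the first $t\ge\sigma_r+\delta^2$ with $|Z(t)|\le9\delta$. Then $\sigma_r\le t_r$. The increments $Z(\sigma_r+\delta^2)-Z(\sigma_r)$, $r<Q$, are i.i.d. normal with variance of order $\delta^2$. Except with probability $2e^{-Q/C}$, one exceeds $16\delta$ and one is below $-16\delta$, which gives the two values. A union bound over the net completes the proof. □

**Lemma A.6.** *For small fixed $\eta$, with probability at least $1-C\eta-o(1)$, every interval $I$ of length $\eta^2$ contains $\theta_s$ for at most $\eta^{1/3}\sqrt n$ times $s\in[s_0,\tau_g)$.*

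*Proof.* Put $\delta_0=n^{-0.35}$ and $\delta_{r+1}=\delta_r^{0.7}$. Let $\bar r$ be the first index with $\delta_{\bar r}\ge\eta$. Outside an event of probability $C\eta+o(1)$, Lemma A.5 holds for all $\delta_r$ with $r<\bar r$, and (A.9) holds with $\epsilon=0.01$.

*Step 1: slow steps occur in few places.* For $r<\bar r$, let $\mathcal S_r=\{\theta_s\in I:s\ge s_0,\ |u_s|\le\delta_r\}$, and put $\mathcal S_{\bar r}=I$. Let $\nu_r$ be the number of intervals of length $\delta_r^2$ needed to cover $\mathcal S_r$. Then $\nu_{\bar r}=1$.

Fix $r<\bar r$ and write $\delta=\delta_r$. Suppose that an interval of length $\delta^{1.4}=\delta_{r+1}^2$ contains $Q+1$ points of $\mathcal S_r$ with gaps of at least $\delta^2$. Let $\theta_{\bar s}$ be the leftmost. On this interval the last term in (A.9) is at most $\delta$, because $(\delta^{1.4}/n)^{1/4}\le\delta n^{-0.0225}$. Hence $|W(\cdot,v_{\bar s})|\le3\delta$ at all $Q+1$ points.

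The path travels from one of the two extreme points to the other. If it travels to the right, every $x$ between them is covered by a step with $u_s>0$, so (A.9) gives $W(x,v_{\bar s})\ge-\delta$ throughout. If it travels to the left, then $W(x,v_{\bar s})\le\delta$ throughout. Both contradict Lemma A.5. Therefore $\nu_r\le\lceil\log^2\delta_r\rceil\nu_{r+1}$, and for small $\eta$
$$\nu_r\le\prod_{r\le l<\bar r}\delta_l^{-0.003}\le\delta_r^{-0.01}.$$

*Step 2: steps with $|u_s|>\delta_0$.* Let $u_s>\delta_0$ and $\theta_s<x<\theta_{s+1}$. With $\bar s=s$, the last term in (A.9) is at most $n^{-0.36}$, so $W(x,v_s)>n^{-0.36}$. A step to the left covering $x$ would give $W(x,v_s)\le n^{-0.36}$. Thus $x$ is crossed only once. The same holds for $u_s<-\delta_0$, so all these steps sweep disjoint open intervals.

It follows that an interval of length $\delta_{r+1}^2$ contains the starting points of at most $2+\sqrt n\,\delta_r^{0.4}$ steps with $|u_s|>\delta_r$. The total number of steps from $I$ with $|u_s|>\delta_0$ is therefore at most
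$$\sum_{r<\bar r}\nu_{r+1}(2+\sqrt n\,\delta_r^{0.4})\le6\eta^{0.39}\sqrt n .$$

*Step 3: steps with $|u_s|\le\delta_0$.* We use the criterion as a potential, as in Arthur et al. (2011). By (A.1), no partition occurs twice before $\tau_g$. On a ball of radius $1/n$, only $\prec1$ individuals have varying labels. Their labels are determined by the signs of linear functions of $(b_j,b_jb_j')_{j\le k}$. In a fixed dimension, the number of sign patterns is polynomial in the number of functions. Hence every such ball is visited at most $H\prec1$ times before $\tau_g$.

Any $H$ consecutive steps ending before $\tau_g$ thus have total length at least $1/n$. By (A.1), they raise $\widehat F$ by at least $1/(CHn^2)$. So, for $s\le\bar s<\tau_g$,
$$\bar s-s\prec1+n^2\{\widehat F(b^{(\bar s)})-\widehat F(b^{(s)})\}. \tag{A.14}$$

Take one of the $\nu_0$ intervals of length $n^{-0.7}$ that cover $\mathcal S_0$. Let $s$ and $\bar s$ be the first and last times in $[s_0,\tau_g)$ at which a step with $|u|\le\delta_0$ starts in it. By (A.8), both $|v_s-v_{\bar s}|$ and $|b^{(s+1)}-b^{(s)}|$ are $\prec n^{-0.85}$. Hence $|\widehat f(b^{(s)})|\prec n^{-0.85}$. Join $b^{(s)}$ to $b^{(\bar s)}$ by a segment in the coordinates $(\theta,v)$. We have
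$$R_{-\theta}\widehat f=\nabla F_*(c+v)+R_{-\theta}(\widehat f-\nabla F_*),$$
so Lemma A.1 gives $|\widehat f|\prec n^{-0.85}$ along the segment. Its length is $\prec n^{-0.7}$, and (A.14) yields $\bar s-s\prec n^{0.45}$. Since $\nu_0\le n^{0.0035}$, there are $o(\sqrt n)$ such steps in total. □

**Lemma A.7.** *Fix $\eta\in(0,1/2)$ and put $\varrho=n^{-1+\eta}$. W.p.a.1:*

*(a) the peaks are covered by $n^\eta$ balls of radius $1/n$;*

*(b) every path that ends at a peak satisfies $|\theta_{s_0}-\theta_\infty|\le\varrho$.*

*Proof.* Let $\epsilon$ be much smaller than $\eta$, and put $y=n^{-1/2+2\epsilon}$ and $w_1=n^{-\epsilon}$. By (A.6), every peak satisfies $|v-v_*|\le n^{-1/2+\epsilon}$. This region has a $1/n$-net with $n^{k+1/2+O(\epsilon)}$ points. Apply (A.10), with $a$ large, at all net points and all $w=2^{-r}w_1\ge1/n$. Together with Lemma A.1, this shows w.p.a.1 that, for any peak $b^\dagger$ and its nearest net point $b$,
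$$|\widehat f(b)|\le n^{-1+\epsilon},\qquad|W(R_tb^\dagger)-Z(t)|\le2|t|^{0.9}+y\quad(|t|\le w_1).$$

For $t\ge0$, define
$$\psi(t)=2t^{0.9}+y\min\{t/y^2,(t/y^2)^{1/4}\},\qquad X_\pm(t)=\pm Z(\pm t)-\psi(t).$$
By (A.3) and the definition of a peak, both $X_+$ and $X_-$ belong to
$$\mathcal E_1=\Big\{X:\int_0^tX\le yt\ \text{ for all }t\le w_1\Big\}.$$

Suppose that a path ends at $b^\dagger$ and $\theta_{s_0}>\theta_\infty+\varrho$. Then every $\theta_\infty+t$ with $0\le t\le\varrho$ is covered by a step to the left. Taking $\bar s=\tau_g$ in (A.9) gives $W(R_tb^\dagger)\le y(t/y^2)^{1/4}+y$. Hence $X_+$ also belongs to
$$\mathcal E_2=\{X:X\le3y\text{ on }[0,\varrho]\}.$$
If instead $\theta_{s_0}<\theta_\infty-\varrho$, then $X_-\in\mathcal E_2$.

For a standard Brownian motion $X$, Sinai (1992) and Isozaki and Watanabe (1994) show that
$$P\Big(\int_0^tX\le1+t\ \text{ for all }t\le t^*\Big)\le C(t^*)^{-1/4}. \tag{A.15}$$
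By scaling, a Brownian motion with variance rate in $[1/C,C]$ belongs to $\mathcal E_1$ with probability at most $C(y^2/w_1)^{1/4}=n^{-1/4+O(\epsilon)}$. By the reflection principle, it belongs to $\mathcal E_2$ with probability at most $Cy/\sqrt\varrho$.

To combine the two events, put $y_1=\sqrt\varrho\log n$. Outside an event of probability smaller than any power of $1/n$, $|X|\le y_1$ on $[0,\varrho]$. On $\mathcal E_1$ we then have
$$\int_0^t\{X(\varrho+x)-X(\varrho)\}\,dx\le(2y_1)^3+2y_1t\qquad(t\le w_1-\varrho).$$
The Markov property and (A.15) bound the probability of $\mathcal E_1\cap\mathcal E_2$ by
$$C\frac y{\sqrt\varrho}\Big(\frac{y_1^2}{w_1}\Big)^{1/4}\le n^{-1/4-\eta/4+O(\epsilon)}.$$

We remove the drift $\psi$ as in Aurzada and Dereich (2013). The integral $\int_0^1\dot\psi^2$ is bounded in $n$. By the Cameron–Martin formula and Hölder's inequality, subtracting $\psi$ turns a probability $p$ into at most $C_\epsilon p^{1-\epsilon}$. Both bounds therefore hold for the independent processes $X_+$ and $X_-$.

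By (A.11), the expected number of net points with $|\widehat f(b)|\le n^{-1+\epsilon}$ and $X_\pm\in\mathcal E_1$ is at most
$$n^{k+1/2}\cdot n^{-k}\cdot n^{-1/4}\cdot n^{-1/4}\cdot n^{O(\epsilon)}=n^{O(\epsilon)}.$$
If one of $X_\pm$ must also belong to $\mathcal E_2$, the bound becomes $n^{-\eta/4+O(\epsilon)}$. Markov's inequality gives (a) and (b). □

**Lemma A.8.** *Fix $\eta>0$. W.p.a.1, for all $b\in\mathcal K$ and $n^{-1+\eta}\le t\le\pi$, the angles at time $s_0$ of the paths from $b$ and from $R_tb$ are at least $t/2$ apart on the circle.*

*Proof.* Denote the two paths by $b^{(s)}$ and $\tilde b^{(s)}$. The map $M_*$ is Lipschitz on compact sets and commutes with rotations, and $\widehat M-M_*$ satisfies (A.7). Hence $|R_{-t}\tilde b^{(s)}-b^{(s)}|\prec(t/n)^{1/2}$ for $s\le s_1$.

For $s\ge s_1$, put $a_s=|\tilde\theta_s-\theta_s-t|$ and $d_s=|\tilde v_s-v_s|$. As long as $a_s+d_s\le t$, (A.6) and (A.7) give
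$$d_{s+1}\le\lambda d_s+n^{\eta/4}(t/n)^{1/2},\qquad a_{s+1}\le a_s+Cd_s+n^{\eta/4}(t/n)^{1/2}.$$
Since $n^{\eta/4}(t/n)^{1/2}\le n^{-\eta/4}t$, induction gives $a_s+d_s\le Cs_0n^{-\eta/4}t\le t/2$ for all $s\le s_0$. □
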